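\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\FN}[1]{\|#1\|_F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Convergence of Greedy Low-Rank Learning:\\ A Pigeonhole Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy low-rank learning (GLRL), due to Yao and Kwok, minimizes a convex function of a matrix by following truncated SVDs of its subgradients. The long part of its convergence analysis is the nonsmooth case, which rests on regret bounds from online learning. In this paper, we replace these bounds by the pigeonhole principle: in some late iteration the distance to the optimum hardly drops, and that iterate must be nearly optimal. The proof is short, and it improves the strongly convex rate from $O(\log(T)/T)$ to $O(1/T)$ with the same algorithm and assumptions. We also prove the smooth rates, by the classical argument, and correct the statements that are false as printed.
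\end{abstract}

\section{Introduction}

Matrix completion, link prediction and robust matrix factorization all ask for a low-rank matrix that fits the data well. With a convex loss $f:\R^{m\times n}\to\R$ and a target rank $r$, they take the form
\begin{equation}\label{eq:mdl}
\min_X f(X) \;:\; \operatorname{rank}(X)\le r .
\end{equation}

Greedy methods build the solution from rank-one pieces \cite{sgs11,wang14}. Yao and Kwok \cite{yk16} proposed such a method, GLRL, for general convex losses. Their main result is a set of convergence rates, stated as Theorems 2--6 of their paper. For smooth $f$, the rate is $O(1/T)$, and it is linear if $f$ is strongly convex or is the square loss. For nonsmooth $f$, the rate is $O(1/\sqrt T)$, and it is $O(\log(T)/T)$ under strong convexity.

The nonsmooth rates have the longest proofs. These follow Grubb and Bagnell \cite{gb11}, whose analysis is the simplest we know for methods of this kind, and who in turn adapt the regret bounds of \cite{zin03,hak07}. One adds up an inequality over all iterations, sums by parts, and estimates each resulting series. This bounds the average error. However, the theorems only claim that \emph{one} iterate is good.

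This suggests looking for that iterate directly. A bounded sequence cannot drop by much in every iteration between $T/2$ and $T$. We apply this to the squared distance to the optimum, multiplied by $t$ in the strongly convex case, and read off the rate at the iteration so found. There is no summation by parts and no sum of stepsizes to estimate. As the harmonic sum never appears, neither does the factor $\log T$.

We prove all five theorems from the definitions, and keep the numbering of \cite{yk16}. The new simplification concerns Theorems~\ref{the:gs} and~\ref{the:gc}. For Theorems~\ref{the:sc}--\ref{the:sq}, our proofs are shorter than those in \cite{yk16}, but they are the textbook arguments, on which we do not improve. Two corrections to the printed statements are unavoidable: an index shift in Theorems~\ref{the:sc}--\ref{the:sq}, and a change of constants in Theorem~\ref{the:gc}. Section~\ref{sec:ex} gives the counterexamples.

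\medskip\noindent
\textbf{Notation}: We write $\ip{A}{B}=\sum_{i,j}A_{ij}B_{ij}$ and $\FN{A}^2=\ip{A}{A}$, and $\sigma_{\max}(A)$ for the largest singular value. The map $P_\Omega$ sets the entries outside an index set $\Omega$ to zero. The iterates are $X_0=0,X_1,\dots,X_T$, and $g_t$ is the (sub)gradient computed at $X_{t-1}$. With $X_*$ an optimal solution of \eqref{eq:mdl}, put
\[
\Delta_t=f(X_t)-f(X_*),\qquad D_t=\FN{X_t-X_*}.
\]
As in \cite{yk16}, the iterates may have rank above $r$, so $\Delta_t$ may be negative. Since $X_0$ is feasible, $\Delta_0\ge0$.

\section{Review: Greedy Low-Rank Learning}

In iteration $t$, GLRL replaces $g_t$ by a matrix $h_t$, the sum of some leading terms of an SVD of $g_t$. Distinct terms of an SVD are orthogonal, so
\begin{equation}\label{eq:orth}
\ip{g_t}{h_t}=\FN{h_t}^2,\qquad \FN{h_t}^2+\FN{g_t-h_t}^2=\FN{g_t}^2 .
\end{equation}

\paragraph{Smooth GLRL.} Here $h_t$ is the first term of the SVD, and $X_t=X_{t-1}-h_t/L$, where $L$ is the smoothness constant of $f$. The coefficients of the rank-one pieces of $X_t$ may then be refined. We only use that refinement does not increase $f$.

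\paragraph{Nonsmooth GLRL.} Fix $\nu\in(0,1)$, and let $\eps_t=\FN{g_t-h_t}$. For $t\ge2$, terms are added to $h_t$ until $\eps_t^2\le\nu\eps_{t-1}^2$. For $t=1$ this test is undefined, and we allow any truncation. The update is $X_t=X_{t-1}-\eta_th_t$. The stepsize is $\eta_t=c_1/t$ with $c_1\ge1/\mu$ when $f$ is $\mu$-strongly convex, and $\eta_t=c_2/\sqrt t$ with $c_2>0$ for general convex $f$.

\begin{definition}\label{def:sc}
For $\mu>0$, $f$ is $\mu$-strongly convex if $f(Y)\ge f(X)+\ip{g}{Y-X}+\frac\mu2\FN{Y-X}^2$ for all $X,Y$ and all subgradients $g$ at $X$. For general convex $f$, the same inequality holds with $\mu=0$.
\end{definition}

This gives the inequality on which both the smooth and the nonsmooth analyses rest.

\begin{proposition}\label{pr:base}
For every $t\ge1$, and with any matrix in the role of $X_*$,
\[
\Delta_{t-1}+\tfrac\mu2D_{t-1}^2\;\le\;\ip{g_t}{X_{t-1}-X_*}\;\le\;\FN{g_t}D_{t-1}.
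\]
In particular, $2\mu\Delta_{t-1}\le\FN{g_t}^2$.
\end{proposition}

\section{Rates for Smooth Objectives}

\begin{definition}
$f$ is $L$-Lipschitz smooth if $f(Y)\le f(X)+\ip{\nabla f(X)}{Y-X}+\frac L2\FN{Y-X}^2$ for all $X,Y$.
\end{definition}

\subsection{Convergence}

Let $\gamma_t=\sigma_{\max}(\nabla f(X_t))/\FN{\nabla f(X_t)}\in[1/\sqrt m,1]$, with $\gamma_t=1$ if the gradient vanishes. Put
\begin{equation}\label{eq:d}
d_1=\min_{0\le t<T}\gamma_t,\qquad d_2=\max_{0\le t<T}D_t .
\end{equation}
Since $\FN{h_t}=\gamma_{t-1}\FN{g_t}$, smoothness and \eqref{eq:orth} give, for $1\le t\le T$,
\begin{equation}\label{eq:descent}
\Delta_{t-1}-\Delta_t\;\ge\;\frac{\ip{g_t}{h_t}}{L}-\frac{\FN{h_t}^2}{2L}\;=\;\frac{\FN{h_t}^2}{2L}\;\ge\;\frac{d_1^2}{2L}\FN{g_t}^2 .
\end{equation}
Each rate for smooth GLRL now comes from a lower bound on $\FN{g_t}$. Strong convexity yields a linear rate.

\begin{theorem}\label{the:sc}
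If $f$ is $\mu$-strongly convex and $L$-Lipschitz smooth, then $\Delta_T\le(1-d_1^2\mu/L)^T\Delta_0$.
\end{theorem}

Convexity alone yields the rate $O(1/T)$.

\begin{theorem}\label{the:cvx}
If $f$ is convex and $L$-Lipschitz smooth, then (reading $0/0$ as $0$)
\[
\Delta_T\le\frac{2d_2^2L\,\Delta_0}{d_1^2T\Delta_0+2d_2^2L}.
\]
\end{theorem}

The square loss need not be strongly convex, but its rate is still linear.

\begin{theorem}\label{the:sq}
If $f(X)=\frac12\FN{P_\Omega(X-O)}^2$ for a data matrix $O$, and $L=1$, then $\Delta_T\le(1-d_1^2)^T\Delta_0$.
\end{theorem}

\subsection{Discussion}

The argument for the linear rates is Polyak's \cite{pol63}; see \cite{kns16} for a modern account, and \cite{gb11} for restricted search directions. Theorem~\ref{the:cvx} is proved by taking reciprocals, as in \cite{nes04}. Locatello et al.\ \cite{loc18} obtain rates of both kinds for general matching pursuit. Unlike \cite{yk16}, we do not use $\nabla f(X_*)=0$, which can fail under the rank constraint.

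\section{Rates for Nonsmooth Objectives}

In this section, $X_t$ is generated by nonsmooth GLRL. As in \cite{yk16}, we assume that $\FN{g_t}\le b_1$ for $t=1,\dots,T$. Let
\[
\beta=\frac{\FN{g_1}}{1-\sqrt\nu}\le\frac{b_1}{1-\sqrt\nu}.
\]

\subsection{Proposed Analysis}

We use three observations. First, $\eps_1\le\FN{g_1}$ by \eqref{eq:orth}, and $\eps_t\le\sqrt\nu\,\eps_{t-1}$. Hence
\begin{equation}\label{eq:err}
t\,\eps_t\le\eps_1+\dots+\eps_t\le\beta .
\end{equation}

Second, the update gives
\[
D_t^2=D_{t-1}^2-2\eta_t\ip{h_t}{X_{t-1}-X_*}+\eta_t^2\FN{h_t}^2 .
\]
Here $\FN{h_t}\le b_1$ by \eqref{eq:orth}, and replacing $h_t$ by $g_t$ changes the inner product by at most $\eps_tD_{t-1}$. By Proposition~\ref{pr:base}, for $1\le t\le T$ and any matrix $X_*$,
\begin{equation}\label{eq:step}
2\Delta_{t-1}+\mu D_{t-1}^2\;\le\;\frac{D_{t-1}^2-D_t^2}{\eta_t}+\eta_tb_1^2+2\eps_tD_{t-1}.
\end{equation}
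Thus, a late iterate is good unless the next step reduces the distance considerably.

Third, this cannot happen every time. If $a_{\lfloor T/2\rfloor},\dots,a_T$ lie in $[0,K]$, then
\begin{equation}\label{eq:pigeon}
a_{t-1}-a_t\le 2K/T\quad\text{for some $t$ with } T/2<t\le T,
\end{equation}
because there are at least $T/2$ such differences and their total is at most $K$.

\subsection{Convergence}

For strongly convex $f$, we apply \eqref{eq:pigeon} to $tD_t^2/c_1$.

\begin{theorem}\label{the:gs}
If $f$ is $\mu$-strongly convex and $\eta_t=c_1/t$ with $c_1\ge1/\mu$, then
\[
\min_{0\le t\le T}\Delta_t\;\le\;\frac{2c_1b_1(b_1+2\beta)}{T}\;\le\;\frac{6c_1b_1^2}{(1-\sqrt\nu)\,T}.
\]
\end{theorem}

\begin{remark}
The bound in \cite{yk16} is $\frac1T\big((1+\log T)c_1b_1^2/2+b_2\big)$ for a constant $b_2$. If $b_2$ may depend on $b_1$, as it does in the proof given there, this is immediate from Theorem~\ref{the:gs}. One can even take $b_2=74c_1\beta^2$, which involves only $c_1$, $\nu$ and the subgradient at $X_0$. Indeed, for $T\ge149>e^5$, use $2b_1(b_1+2\beta)\le3b_1^2+4\beta^2$. For $T\le148$, Proposition~\ref{pr:base} gives $T\Delta_0\le74\FN{g_1}^2/\mu\le b_2$.
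\end{remark}

For general convex $f$, we apply \eqref{eq:pigeon} to $D_t^2$.

\begin{theorem}\label{the:gc}
If $f$ is convex, $\eta_t=c_2/\sqrt t$, and $D_t\le b_3$ for $t=1,\dots,T$, then
\[
\min_{0\le t\le T}\Delta_t\;\le\;\frac{c_2b_1^2+b_3^2/c_2}{\sqrt T}+\frac{2b_1b_3}{(1-\sqrt\nu)\,T}.
\]
\end{theorem}

\subsection{Discussion}

Table~\ref{tab:cmp} compares the two proofs. For strongly convex $f$, the proof in \cite{yk16} absorbs the truncation error by completing a square, which requires dividing by $\mu-1/c_1$. It therefore misses the value $c_1=1/\mu$ that the statement allows. Here, \eqref{eq:err} makes the truncation term of the same order as the stepsize term, and the two are simply merged. The one step we add is the bound on $tD_t^2$, a one-line induction.

\begin{table}[ht]
\centering
\caption{Steps in the proofs of Theorems~\ref{the:gs} and~\ref{the:gc}.}
\label{tab:cmp}
\smallskip
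\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|l|l}
\hline
 & regret proof \cite{yk16} & this paper\\ \hline
distance terms & weighted summation by parts & pigeonhole\\
stepsize terms & estimates of $\sum 1/t$, $\sum1/\sqrt t$ & $t>T/2$\\
truncation terms & one argument per theorem & $\eps_t\le\beta/t$ for both\\
Theorem~\ref{the:gs} & $O(\log(T)/T)$ for $c_1>1/\mu$ & $O(1/T)$ for $c_1\ge1/\mu$\\ \hline
\end{tabular}
\end{table}

Several ingredients are known for exact or unbiased subgradients. The expansion behind \eqref{eq:step} is standard. Discarding the early iterations, and the estimate $D_t^2=O(1/t)$, both appear in \cite{njls09}. The closest work is that of Rakhlin, Shamir and Sridharan \cite{rss12}. They bound the distance by the subgradient norm, prove the $O(1/t)$ estimate, and insert it into a regret bound over the last iterations to remove the logarithm. Our proof of Theorem~\ref{the:gs} follows this plan, with the regret bound replaced by \eqref{eq:pigeon} and the biased error handled by \eqref{eq:err}. Lacoste-Julien, Schmidt and Bach \cite{lsb12} remove the logarithm by a weighted sum, which is tailored to the different stepsize $2/(\mu(t+1))$.

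Summation gives a different trade-off in the constants of Theorem~\ref{the:gc}. For $T\ge2$, our proof gives the coefficients $1/\sqrt2$ and $1$ for $c_2b_1^2$ and $b_3^2/c_2$. If also $D_0\le b_3$, summing \eqref{eq:step} gives the classical coefficients $1$ and $1/2$, since its three right-hand terms sum to at most $b_3^2/\eta_T$, $2c_2b_1^2\sqrt T$ and $2\beta b_3$.

\section{Counterexamples}\label{sec:ex}

In this section, we show that the statements we have corrected are false as printed. The proofs do not depend on these examples.

\subsection{Smooth Objectives}

In \cite{yk16}, the extrema in \eqref{eq:d} are taken over $1\le t\le T$, although the proofs use $0\le t<T$. To see that the printed range fails, let $m=n=r=2$ and $T=1$, with no refinement.

For $f(X)=\frac12\FN{X-I}^2$, we have $\mu=L=1$, $\Delta_1=\frac12$ and $\gamma_1=1$. The printed Theorems~\ref{the:sc} and~\ref{the:sq} would give $\Delta_1\le0$.

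For Theorem~\ref{the:cvx}, let $\phi(s)=s^2/4$ for $|s|\le2$ and $\phi(s)=|s|-1$ otherwise, and take
\[
f(X)=\phi(X_{11}+X_{22}+100)+\tfrac14(X_{11}-X_{22})^2+\tfrac12(X_{12}^2+X_{21}^2).
\]
This is convex and $1$-Lipschitz smooth, with $X_*=-50I$ and $\nabla f(0)=I$. The admissible step $X_1=\operatorname{diag}(-1,0)$ has $\nabla f(X_1)=\operatorname{diag}(\frac12,\frac32)$. Thus $\Delta_0=99$, $\gamma_1^2=0.9$ and $D_1^2=4901$. The printed bound is below $98.11$, while $\Delta_1=98.25$.

\subsection{Nonsmooth Objectives}

The bound printed in Theorem~6 of \cite{yk16} is
\[
\frac{c_2(b_1^2+b_3^2)}{2\sqrt T}-\frac{2b_1b_3}{(1-\sqrt\nu)\,T}.
\]
Take $m=n=r=1$, $f(x)=|x-1|$, $T\ge4$ and $c_2=1/T$. The iterates stay in $[0,2/\sqrt T)$, so we may take $b_1=b_3=1$, and every $\Delta_t$ exceeds $1-2/\sqrt T$. However, the printed bound tends to $0$ as $T\to\infty$, even if its minus sign is changed to a plus. The dependence on $c_2$ must therefore be corrected.

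\section{Conclusion}

In this paper, we proved the convergence rates of GLRL from the definitions. The smooth rates follow from the classical descent argument. The two nonsmooth rates follow from one inequality, evaluated at an iteration chosen by the pigeonhole principle. This removes the regret analysis, covers the stepsize $1/(\mu t)$, and sharpens the strongly convex rate to $O(1/T)$.

\begin{thebibliography}{99}

\bibitem{gb11} A.~Grubb and J.~A. Bagnell. Generalized boosting algorithms for convex optimization. In \emph{ICML}, 2011. arXiv:1105.2054.

\bibitem{hak07} E.~Hazan, A.~Agarwal, and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69:169--192, 2007.

\bibitem{kns16} H.~Karimi, J.~Nutini, and M.~Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-{\L}ojasiewicz condition. In \emph{ECML PKDD}, 2016. arXiv:1608.04636.

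\bibitem{lsb12} S.~Lacoste-Julien, M.~Schmidt, and F.~Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

\bibitem{loc18} F.~Locatello, A.~Raj, S.~P. Karimireddy, G.~R\"atsch, B.~Sch\"olkopf, S.~U. Stich, and M.~Jaggi. On matching pursuit and coordinate descent. In \emph{ICML}, 2018. arXiv:1803.09539.

\bibitem{njls09} A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM Journal on Optimization}, 19:1574--1609, 2009.

\bibitem{nes04} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{pol63} B.~T. Polyak. Gradient methods for minimizing functionals. \emph{Zh. Vychisl. Mat. Mat. Fiz.}, 3:643--653, 1963.

\bibitem{rss12} A.~Rakhlin, O.~Shamir, and K.~Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. In \emph{ICML}, 2012. arXiv:1109.5647.

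\bibitem{sgs11} S.~Shalev-Shwartz, A.~Gonen, and O.~Shamir. Large-scale convex minimization with a low-rank constraint. In \emph{ICML}, 2011. arXiv:1106.1622.

\bibitem{wang14} Z.~Wang, M.-J. Lai, Z.~Lu, W.~Fan, H.~Davulcu, and J.~Ye. Orthogonal rank-one matrix pursuit for low rank matrix completion. arXiv:1404.1377, 2014.

\bibitem{yk16} Q.~Yao and J.~T. Kwok. Learning of generalized low-rank models: A greedy approach. arXiv:1607.08012, 2016. Conference version in \emph{IJCAI}, pages 2294--2300, 2016.

\bibitem{zin03} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.

\end{thebibliography}

\appendix

\section*{Proposition~\ref{pr:base}}
\begin{proof}
Take $X=X_{t-1}$ and $Y=X_*$ in Definition~\ref{def:sc}, and apply the Cauchy--Schwarz inequality. Then $2\mu\Delta_{t-1}\le2\mu D_{t-1}\FN{g_t}-\mu^2D_{t-1}^2\le\FN{g_t}^2$.
\end{proof}

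\section*{Theorem~\ref{the:sc}}
\begin{proof}
Putting $\FN{g_t}^2\ge2\mu\Delta_{t-1}$ into \eqref{eq:descent} gives $\Delta_t\le(1-d_1^2\mu/L)\Delta_{t-1}$. The factor is nonnegative because $\mu\le L$ and $d_1\le1$, so the inequality can be iterated.
\end{proof}

\section*{Theorem~\ref{the:cvx}}
\begin{proof}
We may assume $\Delta_T>0$, so that $\Delta_0\ge\dots\ge\Delta_T>0$ by \eqref{eq:descent}. Proposition~\ref{pr:base} gives $d_2\FN{g_t}\ge\Delta_{t-1}>0$. With $\kappa=d_1^2/(2Ld_2^2)$, \eqref{eq:descent} yields
\[
\Delta_{t-1}-\Delta_t\ge\kappa\Delta_{t-1}^2\ge\kappa\Delta_{t-1}\Delta_t .
\]
Hence $1/\Delta_t\ge1/\Delta_{t-1}+\kappa$, and so $1/\Delta_T\ge1/\Delta_0+\kappa T$, which is the claim.
\end{proof}

\section*{Theorem~\ref{the:sq}}
\begin{proof}
Here $\FN{g_t}^2=2f(X_{t-1})\ge2\Delta_{t-1}$, so \eqref{eq:descent} gives $\Delta_t\le(1-d_1^2)\Delta_{t-1}$.
\end{proof}

\section*{Theorem~\ref{the:gs}}
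\begin{proof}
Replace $X_*$ by the unconstrained minimizer of $f$, which exists by strong convexity. This can only increase each $\Delta_t$. Now $0$ is a subgradient at $X_*$, so $2\Delta_{t-1}\ge\mu D_{t-1}^2$. Proposition~\ref{pr:base} then gives $D_{t-1}\le b_1/\mu\le c_1b_1$ for $1\le t\le T$.

Put $a_t=tD_t^2/c_1$ and $K=c_1b_1(b_1+2\beta)$. Since $\mu\ge1/c_1$, we have for $1\le t\le T$
\begin{equation}\label{eq:key}
\frac{a_{t-1}}{t}\;\le\;2\Delta_{t-1}\;\le\;a_{t-1}-a_t+\frac Kt ,
\end{equation}
where the right inequality is \eqref{eq:step} with $\eps_t\le\beta/t$.

The outer terms of \eqref{eq:key} give $a_t\le(1-\frac1t)a_{t-1}+\frac1tK$. As $a_0=0$, all of $a_0,\dots,a_T$ lie in $[0,K]$. At the index $t>T/2$ given by \eqref{eq:pigeon}, the right side of \eqref{eq:key} is at most $4K/T$. Thus $\Delta_{t-1}\le2K/T$.
\end{proof}

\section*{Theorem~\ref{the:gc}}
\begin{proof}
For $T\ge2$, apply \eqref{eq:pigeon} with $a_t=D_t^2$ and $K=b_3^2$. At the resulting index $t\in(T/2,T]$, \eqref{eq:step} and \eqref{eq:err} give
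\[
\Delta_{t-1}\;\le\;\frac{b_3^2\sqrt t}{c_2T}+\frac{c_2b_1^2}{2\sqrt t}+\frac{\beta b_3}{t}
\;\le\;\frac{b_3^2}{c_2\sqrt T}+\frac{c_2b_1^2}{\sqrt{2T}}+\frac{2b_1b_3}{(1-\sqrt\nu)\,T}.
\]
For $T=1$, Proposition~\ref{pr:base} gives $\Delta_0\le b_1D_0\le b_1(b_3+c_2b_1)$, which is also within the stated bound.
\end{proof}

\end{document}
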